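# Do Misspecified Domain Generalization Benchmarks Contain Well-Specified Ones?

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain generalization benchmark is *well-specified* if the classifier that ignores spurious features beats the best in-distribution classifier on its test set. Salaudeen et al. (2025a) argue that many popular benchmarks are not, and recommend seeking data from natural interventions. We ask when a well-specified test set can instead be cut out of existing data, without knowing which features are spurious. We assume binary labels, overlapping domains, and domain-general and spurious features that are independent given the label. The features may have any dimension and may be entangled by any invertible map. We subsample on differences between the domains' log-odds, which preserves the law of the domain-general features exactly. **Contributions.** (i) For sub-Gaussian spurious log-odds, two domains suffice, however weak the shift. If the in-distribution classifier uses spurious features, a well-specified subsample exists for all but at most one value of the shift's strength parameter. (ii) With $m$ shifted domains and spurious tails of order $\exp(-x^p)$, $p\ge2$, keeping one example in $n$ limits the advantage of *every* classifier over the domain-general one to $O\big((m+(\log n)^{1-2/p})^{-1/2}\big)$, on average over the strengths. (iii) No selection rule improves this rate in the worst case, and conditional independence cannot simply be dropped.

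## 1 Introduction

Domain generalization seeks classifiers that do not rely on unstable shortcuts. A benchmark can reward such classifiers only if the shortcuts stop paying off on its test set. Suppose that cows appear on pasture in 90% of training images and 80% of test images. The distribution has shifted, but a classifier that uses the background may still win.

Salaudeen et al. (2025a) formalize this concern. They call a split into in-distribution (ID) and out-of-distribution (OOD) data well-specified when the optimal domain-general classifier has higher OOD accuracy than the optimal ID classifier. They read *accuracy on the line* (Miller et al., 2021) as evidence that many benchmarks fail this requirement, and leave the curation of better ones open. The splits they endorse mostly rely on synthetic shortcuts, annotated groups, or natural experiments.

An obvious alternative is to subsample existing data. However, any imperfect classifier can be made to lose by selecting its mistakes, and such a selection may also distort the domain-general features. A valid selection must change the spurious correlation while preserving the domain-general one, although the curator observes neither.

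This motivates our question: *Can selection alone turn a shift that is too weak to penalize spurious features into one that does?*

Under conditional independence and overlap, it almost always can. Subtracting the log-odds of two domains cancels the domain-general evidence, so selecting on the difference is safe. This difference is a single number, and it generally determines neither the spurious features nor the evidence they carry. We show that it is nevertheless enough to make the ID classifier lose. We then determine the cost of a stronger goal: a test set on which no classifier gains appreciably from spurious features.

### 1.1 Our Contributions

Our positive results assume binary labels, conditional independence and overlap (Assumption 1).

- With sub-Gaussian spurious log-odds and an ID classifier that uses them, two domains yield a well-specified subsample for all but at most one shift strength, Theorem 1. In the bounded case, the fraction kept depends on neither the dimension nor the scale of the shift.
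- We bound the advantage that any classifier retains after selection, averaged over shift strengths, Theorem 2. The bound depends on the number of domains, the fraction kept, and the spurious tails.
- We prove a matching worst-case lower bound for all selection rules, including rules that know every domain exactly, Theorem 3.
- We bound the effect of estimating the log-odds, Proposition 1. Without conditional independence, there may be no safe nontrivial selection, Proposition 2.

## 2 Theoretical Analysis: Curating Well-Specified Benchmarks

### 2.1 Preliminaries

We observe a training domain $P^0=P_{\rm ID}$ and shifted domains $P^1,\dots,P^m$. The labels $Y\in\{\pm1\}$ are equally likely. Write $P^e_y$ for the law of the input $X$ in class $y$ of domain $e$. Abbreviate $P^0_y$ to $P_y$, with expectation $\mathbb E_y$.

**Assumption 1 (Conditionally Independent Features with Overlap).** The input is a bimeasurable function of unobserved features $(Z_{\rm dg},Z_{\rm spu})$. The law of $Z_{\rm dg}$ given $Y$ is the same in all domains, and $Z_{\rm dg}\perp Z_{\rm spu}\mid Y$ in each. All the laws $P^e_y$ are mutually absolutely continuous.

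The same conditional independence appears in Theorem 2 of Salaudeen et al. (2025a). It makes the log-odds additive:
$$L^e:=\log\frac{dP^e_+}{dP^e_-}=a(Z_{\rm dg})+b^e(Z_{\rm spu}).\tag{1}$$
Here $a$ and $b^e$ are the log-likelihood ratios of the two features. In the running example, $a$ is the evidence from the animal and $b:=b^0$ is the evidence from the background.

The optimal domain-general classifier is $f_{\rm dg}=\operatorname{sign}(a)$. The optimal ID classifier is $f_{\rm ID}=\operatorname{sign}(a+b)$. We set $\operatorname{sign}(0)=-1$. Both optima are over all measurable classifiers. They agree with the linear optima of Salaudeen et al. when the log-odds are linear.

**Definition 1 (Well-Specified Split; Salaudeen et al., 2025a).** The split $(P_{\rm ID},Q)$ is well-specified if its *gap*, $\mathrm{acc}_Q(f_{\rm dg})-\mathrm{acc}_Q(f_{\rm ID})$, is positive.

**Definition 2 (Selections and Contrasts).** A *selection* keeps a held-out ID example $(x,y)$ with probability $\omega_y(x)$. It defines a test distribution $Q$ with balanced labels and $Q_y\propto\omega_yP_y$. Its *yield* is $\min_y\mathbb E_y\omega_y$. The *contrasts* are $g_e=L^e-L^0$. A *contrast selection* has the form
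$$\omega_y(x)=\min\{1,\exp(c_y+\theta_y^\top g(x))\}.$$

Definition 1 compares only two classifiers, and it does not check that $Q$ preserves the domain-general features. The next quantity addresses both points.

**Definition 3 (Defect).** The defect $D(Q)$ is the larger of
$$\max_y\mathrm{TV}\big(Q_y(Z_{\rm dg}\in\cdot),\,P_y(Z_{\rm dg}\in\cdot)\big)\quad\text{and}\quad\sup_f\mathrm{acc}_Q(f)-\mathrm{acc}_Q(f_{\rm dg}).$$

**Lemma 1 (Selecting on Contrasts Is Safe).** *Under Assumption 1, reweight each class by a positive integrable function of $g$. This preserves conditional independence and the law of $Z_{\rm dg}$ given $Y$, and hence the accuracy of $f_{\rm dg}$. If $\nu_\pm$ are the resulting laws of $Z_{\rm spu}$, then $D(Q)\le\frac12\mathrm{TV}(\nu_+,\nu_-)$.* Proof provided in Appendix A.1.

The curator can therefore compare contrast selections without knowing the features. The largest gap is obtained by minimizing the accuracy of $f_{\rm ID}$. The smallest defect is obtained by minimizing $\sup_f\mathrm{acc}_Q(f)=\frac12+\frac12\mathrm{TV}(Q_+,Q_-)$.

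**Analysis Setting.** We write the shifted spurious log-odds as
$$b^e=\kappa_e+(1+\tau t_e)\,b+\tau h_e,\qquad\text{so that}\qquad g_e=\kappa_e+\tau(h_e+t_eb).\tag{2}$$
The *scale* $\tau>0$ sets the overall size of the shift. The *strength* $t_e$ amplifies or weakens the original spurious correlation. The function $h_e(Z_{\rm spu})$ describes every other change in the log-odds, and $\kappa_e$ is a normalizing constant. Every shift under Assumption 1 can be written this way. We fix $h$, possibly adversarially, and then vary $t$.

For example, leave the negative class unchanged and let $\tau\to0$. Under the tail conditions below, every classifier's OOD accuracy approaches its ID accuracy. The split is then misspecified whenever spurious features improve ID accuracy. Our theorems hold for every $\tau>0$.

### 2.2 Main Results

**Overview.** Theorem 1 produces a well-specified split from two domains. Theorems 2–3 determine how small the defect can be made.

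**Assumption 2 (The ID Classifier Uses Spurious Features).** Under $P_{\rm ID}$, $a\ne0$ almost surely, and $f_{\rm ID}\ne f_{\rm dg}$ with positive probability.

If the two classifiers agreed almost surely, no subsample could separate them. Let $\gamma$ be the gap under an ideal intervention in which both classes draw $Z_{\rm spu}$ from the positive class. Assumption 2 implies $\gamma>0$.

**Theorem 1 (Two Domains Give a Well-Specified Split).** *Let $m=1$ and let Assumptions 1–2 hold. Suppose $h$ and $b$ have finite exponential moments of all orders under $P_-$, as they do if they are sub-Gaussian. Fix $h$ and $\tau$.*

*(i) For every $t\in\mathbb R$, with at most one exception, some contrast selection gives a well-specified split.*

*(ii) Fix $\beta>0$. For every $t$ outside an interval of length $1/\beta$, one of the two reweightings $Q_y\propto\exp(\pm\beta yg/\tau)P_y$ gives a well-specified split. This length cannot be reduced in general.*

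*(iii) Suppose $|h|,|b|\le B$, and let $n=e^{4\beta B}$. For every $t\in[-1,1]$ outside an interval of length $1/\beta$, one of these reweightings is a contrast selection with yield at least $1/n$ and gap at least $\gamma/n$.*

Proof provided in Appendix A.2.

The two candidates extrapolate the observed shift forward and backward. The theorem requires no relationship between $h$ and $b$. In particular, $h$ may dominate the contrast, and the second domain may be easier than the first. One exception is unavoidable, since $h=0$ and $t=0$ give a constant contrast.

To control all classifiers at once, we quantify the tails. Let $S=(b^2+\|h\|_2^2/m)^{1/2}$.

**Assumption 3 (Spurious Tails).** For some $p\in[2,\infty]$ and $B>0$, we have $\mathbb E_y\exp((S/B)^p)\le2$ in both classes. For $p=\infty$, this means $S\le B$.

The case $p=2$ is sub-Gaussian. Define
$$\varepsilon(m,n,p)=\big(m+(\log n)^{1-2/p}\big)^{-1/2}.$$

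**Theorem 2 (Limiting the Advantage of Every Classifier).** *Let Assumptions 1 and 3 hold, and let $n\ge4e^B$. Let $D^*(t)$ be the infimum of the defect over contrast selections with yield at least $1/n$. If $t$ is uniform on the ball $\|t\|_2\le\sqrt m$, then*
$$\mathbb E_tD^*(t)\le C_B\,\varepsilon(m,n,p),$$
*where $C_B$ depends only on $B$.* Proof provided in Appendix A.3.

#### 2.2.1 Tradeoffs between Domains and Examples

A general selection could use the entire input. This does not improve the worst-case rate, because the domains do not determine the decomposition into features.

**Theorem 3 (The Rate Is Optimal).** *For every $m\ge1$, $n\ge3$ and $p\in[2,\infty]$, there are $P_{\rm ID}$ and $h$ satisfying Assumption 3 with $B=2$ for which the following holds. For every $\tau>0$ and $\|t\|_2\le\sqrt m$, there are domains satisfying Assumption 1 and (2) such that every selection with yield at least $1/n$ has*
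$$D(Q)\ge\varepsilon(m,n,p)/4000$$
*under some decomposition $X\mapsto(Z_{\rm dg},Z_{\rm spu})$. All the decompositions used give the features and label the same joint law in each domain.* Proof provided in Appendix A.4.

For bounded spurious log-odds, guaranteeing expected defect $\epsilon$ thus requires $m+\log n\gtrsim\epsilon^{-2}$, and this suffices. One additional domain is worth a constant-factor increase in the examples screened. For every $p>2$, two domains can drive the expected defect to zero. At $p=2$, the worst-case defect has order $m^{-1/2}$ however much data is discarded, although Theorem 1 still applies.

#### 2.2.2 Estimated Log-Odds and Dependent Features

**Proposition 1 (Estimated Log-Odds).** *Suppose $\mathbb E_y|\hat L^e-L^e|\le\delta$ for all $e,y$. Running a contrast selection of yield at least $1/n$ with the estimated contrasts changes $Q_y$ by at most $2n\|\theta_y\|_1\delta$ in total variation. In particular, the split in Theorem 1(iii) remains well-specified if $\delta<\gamma\tau/(4\beta n^2)$.*

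Without conditional independence, any statistic whose class-conditional laws agree across domains could be the domain-general feature. A safe selection must then preserve all of them.

**Proposition 2 (Invariance Alone Is Not Enough).** *Let $P_y=\mathcal N(y\mu,I_2)$ and $P^1_y=\mathcal N(y\mu',I_2)$, with $\mu=(1,1)$ and $\mu'=(1,0.9)$. If a selection preserves the class-conditional laws of every such statistic, then $Q=P_{\rm ID}$.*

Proofs of both propositions are provided in Appendix A.5.

## 3 Benchmark Curation and Related Work

The closest work in aim is OODSelect (Salaudeen et al., 2025b), which searches for test subsets on which ID and OOD accuracy are negatively correlated. Bao and Barzilay (2022) learn splits across which classifiers generalize poorly. Neither objective constrains the law of the domain-general features. We guarantee both that this law is preserved and that a well-specified subset exists.

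The closest idea is that of Bao et al. (2021), who expose unstable features by applying one domain's classifier to another domain. Eastwood et al. (2023) use the additivity in (1) for adaptation, given a stable predictor. Krueger et al. (2021) extrapolate risks affinely across domains, whereas we extrapolate log-odds.

Reweighting can remove an observed nuisance (Makar et al., 2022; Puli et al., 2022). Wang et al. (2023) instead balance a learned latent variable, under an identifiability condition that grows with its dimension. We do not recover the features, and our bounds do not involve their dimension.

**Proof Techniques.** Averaging over $t$ is a form of smoothed analysis (Spielman and Teng, 2004). The telescoping step in Theorem 2 adapts the principle that a random exponential tilt suppresses fluctuations (Ghirlanda and Guerra, 1998; Eldan, 2020). Theorem 3 uses the measure-preserving ambiguity familiar from nonlinear independent component analysis (Hyvärinen and Pajunen, 1999).

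## 4 Applying Our Findings

**Constructing a Benchmark.** Fit log-odds separately on two domains and subtract them. Select held-out examples using this difference and the label. Among candidates with acceptable yield, keep the one on which the ID classifier does worst.

**ColoredMNIST.** Consider the idealized task in which the digit agrees with the label with probability $0.75$. The color agrees with probability $0.9$ in training and $0.8$ in the second domain. The ID classifier follows color, so this split is misspecified.

The contrast is $\pm\log(9/4)$, according to color. One contrast selection keeps every example whose color disagrees with its label and $1/81$ of the others. Its yield is $1/9$, and the two classifiers score $0.75$ and $0.1$. Selection thus reproduces the usual reversed test domain without color annotations.

**Gaussian Shifts.** Let $Z_{\rm spu}\mid Y\sim\mathcal N(Y\mu,\Sigma)$ with $\mu\ne0$. Let the shift multiply it by an invertible matrix $M$, as in the simulations of Salaudeen et al. (2025a). Reweighting by $e^{\theta yg}$ moves the mean of $Yb$ by $\theta\operatorname{Cov}(g,b\mid Y)$ and preserves its variance. The accuracy of $f_{\rm ID}$ can therefore be made arbitrarily small unless
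$$\mu^\top(M\Sigma M^\top)^{-1}M\mu=\mu^\top\Sigma^{-1}\mu.$$
This rational equation fails at $M=2I$. Hence Lebesgue-almost every $M$ yields a well-specified subsample.

### Limitations and Future Work

We report no experiments and do not claim that particular real benchmarks satisfy Assumption 1. Overlap is doubtful for domains such as photographs and sketches. Weak shifts also require accurate log-odds, as Proposition 1 quantifies.

The exceptional strengths cannot generally be ruled out from data, because an independent spurious feature that never shifts looks domain-general. A small defect limits what spurious features can gain on the curated set, but does not certify a classifier's behavior elsewhere. Multiclass labels and weaker substitutes for conditional independence remain open.

## 5 Conclusion

A shift that is too weak to penalize spurious features can still reveal how to select a test set that does. Under conditional independence, overlap and sub-Gaussian tails, two domains suffice for all but one shift strength whenever the ID classifier uses spurious features. Limiting the advantage of every classifier costs more, and Theorems 2–3 determine that worst-case cost up to constants.

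## A Proofs

We repeatedly use the following bound. If $Q\propto\omega P$ and $Q'\propto\omega'P$, then
$$\mathrm{TV}(Q,Q')\le\frac{\mathbb E_P|\omega-\omega'|}{\mathbb E_P\omega}.\tag{3}$$
Indeed, the density difference is $(\omega-\omega')/\mathbb E\omega+\omega'(1/\mathbb E\omega-1/\mathbb E\omega')$. Each term has $L^1$ norm at most the right side of (3).

### A.1 Proof of Lemma 1—Selecting on Contrasts Is Safe

By (1), $g_e=b^e-b$ depends only on $Z_{\rm spu}$. Each $P_y$ is a product law in the two features, and reweighting changes only its second factor.

Replacing $\nu_+$ by $\nu_-$ changes any classifier's accuracy by at most $\frac12\mathrm{TV}(\nu_+,\nu_-)$, and leaves that of $f_{\rm dg}$ unchanged. After this replacement, $Z_{\rm spu}$ is independent of $(Z_{\rm dg},Y)$, so $f_{\rm dg}$ is optimal. ∎

### A.2 Proof of Theorem 1—Two Domains Give a Well-Specified Split

**The effect of an offset.** For $z\in\mathbb R$, let
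$$\varphi_y(z)=P_y(a+z>0)-P_y(a>0).$$
These functions are bounded and nondecreasing. Since $a$ is a log-likelihood ratio,
$$\Delta(z):=\varphi_-(z)-\varphi_+(z)=\mathbb E_-\big[|1-e^a|\,\mathbf 1\{\operatorname{sign}(a+z)\ne\operatorname{sign}(a)\}\big]\ge0.$$
By Assumption 2, $\Delta(b)>0$ with positive probability.

If the two classes have spurious laws $\nu_\pm$, conditional independence shows that the gap is
$$\tfrac12\big(\mathbb E_{\nu_-}\varphi_-(b)-\mathbb E_{\nu_+}\varphi_+(b)\big).$$
In particular, $\gamma=\frac12\mathbb E_+\Delta(b)>0$.

**Comparing two strengths.** For a bounded function $\varphi$, let $\langle\varphi\rangle_{\theta,s}$ be the mean of $\varphi(b)$ under the law proportional to $e^{\theta h+sb}P_-$. The derivative of $\langle\varphi_-\rangle_{\theta,s}$ in $s$ is the covariance of $b$ and $\varphi_-(b)$. It is nonnegative because $\varphi_-$ is nondecreasing.

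Let $G_\theta(t)$ be the gap under the weights $e^{\theta y(h+tb)}$. Within each class, these are proportional to $e^{\theta yg/\tau}$. The spurious law of the positive class is $e^b$ times that of the negative class, so
$$2G_\theta(t)=\langle\varphi_-\rangle_{-\theta,-\theta t}-\langle\varphi_+\rangle_{\theta,\theta t+1}.$$
Suppose $t'\ge t+1/\beta$. Monotonicity gives
$$\langle\varphi_-\rangle_{\beta,\beta t'}\ge\langle\varphi_-\rangle_{\beta,\beta t+1},\qquad\langle\varphi_-\rangle_{-\beta,-\beta t}\ge\langle\varphi_-\rangle_{-\beta,1-\beta t'}.$$
Consequently,
$$2G_\beta(t)+2G_{-\beta}(t')\ge\langle\Delta\rangle_{\beta,\beta t+1}+\langle\Delta\rangle_{-\beta,1-\beta t'}>0.\tag{4}$$

**Part (ii).** By (4), any two strengths at which both candidates fail are less than $1/\beta$ apart. All such strengths therefore lie in an interval of length $1/\beta$.

For sharpness, take $h=0$, with $a\sim\mathcal N(yv/2,v)$ and $b\sim\mathcal N(y/2,1)$ in class $y$. Let $\Phi$ be the standard normal distribution function. The accuracies of $f_{\rm dg}$ and $f_{\rm ID}$ under the two candidates are
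$$\Phi(\sqrt v/2)\qquad\text{and}\qquad\Phi\Big(\frac{(1+v)/2\pm\beta t}{\sqrt{1+v}}\Big).$$
Both candidates fail when $2\beta|t|\le1+v-\sqrt{v(1+v)}$. The length of this interval tends to $1/\beta$ as $v\to0$.

**Part (i).** Given $t<t'$, choose $\beta\ge1/(t'-t)$. By (4), one of the two strengths admits a reweighting with positive gap. Replace its weights by $\min\{1,e^{\theta y(h+tb)-u}\}$. This is a contrast selection. By dominated convergence and (3), it converges to the reweighting in total variation as $u\to\infty$. Its gap is therefore positive for large $u$, so $t$ and $t'$ cannot both be exceptional.

**Part (iii).** The weights $e^{\pm\beta y(h+tb)-2\beta B}$ lie in $[1/n,1]$. They define contrast selections of yield at least $1/n$. Both spurious laws on the right of (4) have density at least $1/n$ relative to that of $P_+$. Hence $G_\beta(t)+G_{-\beta}(t')\ge2\gamma/n$. Any two strengths in $[-1,1]$ at which both gaps are below $\gamma/n$ are thus less than $1/\beta$ apart. ∎

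### A.3 Proof of Theorem 2—Limiting the Advantage of Every Classifier

Since $D^*(t)$ is an infimum, the selections used to bound it may depend on $t$ and on auxiliary randomness. All norms below are Euclidean.

**Step 1: Using many examples.** We first choose a unit vector $v\in\mathbb R^m$. For $m=1$, take $v=1$. For $m\ge2$, draw $u$ uniformly from $[-1,1]$, independently of $t$. Then draw $v$ uniformly among unit vectors with $v^\top t=u\|t\|$. By rotation invariance, $v$ is uniform conditionally on $(u,\|t\|)$, and hence independent of this pair.

Set
$$R=B(\log n)^{1/p},\qquad\beta=\frac{\log n}{8R},\qquad H=\frac{v^\top(h+tb)}{\sqrt m}.$$
Use the contrast selection $\omega=\min\{1,e^{\beta(H-2R)}\}$ in both classes.

Let $A=\{S\le R\}$. Markov's inequality gives $P_y(A^c)\le2/n$. Since $|H|\le2S$, the cap is inactive on $A$, and $\omega\ge n^{-1/2}$ there. The yield is at least $n^{-1/2}/2\ge1/n$, and each selected class gives $A^c$ probability at most $4/\sqrt n$.

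Define
$$\Lambda(s)=\log\mathbb E_-\big[\mathbf 1_A\exp(\beta v^\top h/\sqrt m+sb)\big],$$
so that $|\Lambda'|\le R$. Conditioned on $A$, the selected spurious laws are the members of this exponential family at $s=\beta v^\top t/\sqrt m$ and at $s+1$. The sum of their two Kullback–Leibler divergences is
$$J=\Lambda'(s+1)-\Lambda'(s).$$
If $s$ is uniform on $[-l,l]$, its average telescopes:
$$\frac1{2l}\int_{-l}^{l}J\,ds=\frac1{2l}\Big(\int_l^{l+1}\Lambda'-\int_{-l}^{-l+1}\Lambda'\Big)\le\frac Rl.$$
For $m=1$, this applies with $l=\beta$. For $m\ge2$, it applies conditionally on $(v,\|t\|)$, with $l=\beta\|t\|/\sqrt m$. Moreover,
$$\mathbb E\frac{\sqrt m}{\|t\|}=\frac m{m-1}\le2\qquad(m\ge2).\tag{5}$$
Thus $\mathbb EJ\le2R/\beta=16R^2/\log n$.

By Pinsker's inequality, the conditioned laws are within $\sqrt J/2$ in total variation. Removing the conditioning adds at most $8/\sqrt n$. Lemma 1 gives
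$$\mathbb E_tD^*\le\frac R{\sqrt{\log n}}+\frac4{\sqrt n}\le(B+4)(\log n)^{1/p-1/2}.\tag{6}$$

**Step 2: Using many domains.** Let $m\ge2$. The ideal weights $\min\{1,e^{-yb}\}$ give both classes the same spurious law. Their common yield is $q=\mathbb E_-\min\{1,e^b\}$. Jensen's inequality gives $\mathbb E_yS\le B$ and then $q\ge e^{-B}$.

Replace $b$ in these weights by
$$\rho=\frac{t^\top(h+tb)}{\|t\|^2}=b+\frac{t^\top h}{\|t\|^2}.$$
This gives a contrast selection. Averaging over the direction of $t$ and using (5), we have $\mathbb E_t|\rho-b|\le2S/\sqrt m$ pointwise. Therefore $\eta:=\sum_y\mathbb E_y|\rho-b|$ satisfies $\mathbb E_t\eta\le4B/\sqrt m$.

The map $z\mapsto\min\{1,e^z\}$ is 1-Lipschitz. If $\eta\le q/2$, the yield is at least $q/2\ge1/n$, and (3) with Lemma 1 gives $D\le\eta/(2q)$. Otherwise, keeping every example gives $D\le1/2\le\eta/q$. Hence
$$\mathbb E_tD^*\le4Be^B/\sqrt m.\tag{7}$$
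For $m=1$, use $D^*\le1/2$ in place of (7). Taking the smaller of (6) and (7) proves the theorem. ∎

### A.4 Proof of Theorem 3—The Rate Is Optimal

**Construction.** Set
$$\lambda=200\big(m+(\log n)^{1-2/p}\big),\qquad r=(\log n)^{1/p},\qquad\sigma^2=\frac1{6\lambda}.$$
Let $X=(a,b,h)\in\mathbb R^{m+2}$, with $Z_{\rm dg}=a$ and $Z_{\rm spu}=(b,h)$. Let $\tilde P_y$ be the Gaussian law with density proportional to
$$\exp\Big(-\frac{a^2}{2\sigma^2}-\frac{\lambda S^2}2+\frac{y(a+b)}2\Big).$$
Let $P_y$ be $\tilde P_y$ conditioned on $S\le r$. By symmetry, the two features have log-likelihood ratios exactly $a$ and $b$. Define
$$P^e_-=P_-,\qquad P^e_+\propto e^{\tau(h_e+t_eb)}P_+.$$
Assumption 1 and (2) hold.

**Tails.** Under $\tilde P_y$, the variable $\lambda S^2$ is noncentral chi-square, with $m+1$ degrees of freedom and noncentrality $1/(4\lambda)$. Thus
$$\tilde{\mathbb E}_ye^{\lambda S^2/4}=2^{(m+1)/2}e^{1/(8\lambda)}\le e^{\lambda/8}.$$
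Since $r\ge1$, Markov's inequality gives $\zeta:=\tilde P_y(S>r)\le e^{-\lambda r^2/8}$. Since $\lambda r^2\ge200\log n$ and $\lambda\ge400$,
$$n\zeta\le e^{-\lambda/16}\le\sigma/300.\tag{8}$$

For $p=\infty$, Assumption 3 is immediate. For finite $p$ and $1<S\le r$,
$$(S/2)^p\le r^{p-2}S^2\le\lambda S^2/16\le\lambda S^2/4-3\lambda/16.$$
For $S\le1$, we have $(S/2)^p\le1/4$. Using $P_y\le2\tilde P_y$, we obtain
$$\mathbb E_ye^{(S/2)^p}\le e^{1/4}+2e^{-\lambda/16}\le2.$$

**Indistinguishable decompositions.** All density ratios between the laws $P^e_y$ are functions of
$$W=(a+b,\ h+tb).$$
They therefore share one conditional law of $a$ given $W$. It is a Gaussian conditioned on the interval where $S\le r$. Before this conditioning, its precision is $6\lambda+\lambda+\lambda\|t\|^2/m\le8\lambda$. Hence $a/\sigma$ has conditional variance at least $3/4$ under $\tilde P_y$.

Let $U$ be the distribution function of the truncated conditional law, evaluated at $a$. Up to null sets, $X$ corresponds bijectively to $(W,U)$. Under every $P^e_y$, the variable $U$ is uniform and independent of $W$.

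For $\alpha\in[0,1)$, the map $(W,U)\mapsto(W,U+\alpha\bmod1)$ therefore preserves every $P^e_y$. Reading the features after this map gives a decomposition with the same joint laws as the original. Let $a_\alpha$ be its domain-general feature. For fixed $X$ and uniform $\alpha$, the variable $a_\alpha$ has the truncated conditional law of $a$ given $W$.

**A test function.** Fix a selection of yield at least $1/n$, so that $Q_y\le nP_y$. Suppose its defect is below $\epsilon:=\sigma/100$ for every $\alpha$. Let
$$w(a)=e^{3/2}\sin(2a/\sigma),\qquad|w|\le4.5.$$
If $a/\sigma\sim\mathcal N(u,v)$, the mean of $w$ is $e^{3/2-2v}\sin(2u)$. Consequently,
$$\mathbb E_yw=y\,e^{-1/2}\sin\sigma,$$
while $F(W):=\tilde{\mathbb E}_y[w\mid W]$ does not depend on $y$ and satisfies $|F|\le1$.

Let $o(W)=\tilde P_y(S>r\mid W)$. Then $|\mathbb E_y[w\mid W]-F(W)|\le9\,o(W)$ and $\mathbb E_{Q_y}o\le2n\zeta$. The defect bound gives $|\mathbb E_{Q_y}w(a_\alpha)-\mathbb E_yw|\le9\epsilon$ for each $\alpha$. Averaging over $\alpha$ yields
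$$\big|\mathbb E_{Q_y}F-y\,e^{-1/2}\sin\sigma\big|\le9\epsilon+18n\zeta.$$
Because $|F|\le1$ and $\sigma<0.03$, it follows that
$$\mathrm{TV}(Q_+,Q_-)\ge0.6\sigma-9\epsilon-18n\zeta.$$

The best classifier on $Q$ therefore has accuracy at least $\frac12+0.3\sigma-4.5\epsilon-9n\zeta$. The domain-general classifier has accuracy at most $\Phi(\sigma/2)+\epsilon\le\frac12+0.2\sigma+\epsilon$. By (8), the difference is at least $0.015\sigma>\epsilon$, a contradiction.

Some decomposition thus has defect at least $\sigma/100\ge\varepsilon(m,n,p)/4000$. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** Each estimated contrast has $L^1(P_y)$ error at most $2\delta$. Since $z\mapsto\min\{1,e^z\}$ is 1-Lipschitz, $\mathbb E_y|\hat\omega_y-\omega_y|\le2\|\theta_y\|_1\delta$. Apply (3). In Theorem 1(iii), $|\theta_y|=\beta/\tau$, so the gap changes by at most $4n\beta\delta/\tau<\gamma/n$. ∎

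**Proposition 2.** Let $V_\pm=P^1_\pm-P_\pm$. Fix $y$ and let $V=Q_y-P_y$. Suppose $V$ is not in the span of $V_+$ and $V_-$. Then some bounded measurable $u$ has $\int u\,dV_\pm=0$ and $\int u\,dV\ne0$. All three signed measures have total mass zero, so an affine rescaling lets us assume $0\le u\le1$.

We use Lyapunov's theorem in the following form (Dvoretzky et al., 1951). Given finitely many atomless finite measures and a measurable $u$ with values in $[0,1]$, some indicator has the same integral as $u$ under each measure. Apply it to $P_\pm$, $P^1_\pm$ and $Q_y$. The resulting indicator has the same class-conditional laws in both domains, but the selection changes its law in class $y$. This contradicts the hypothesis.

Hence $V=c_+V_++c_-V_-$. Its density relative to $P_y$ is a combination of functions $e^{k^\top x}$, with the four distinct exponents $k\in\{\pm\mu-y\mu,\ \pm\mu'-y\mu\}$. This density is bounded because $Q_y$ is a selection. Restricting to a generic line through the origin shows that every coefficient with $k\ne0$ vanishes. The coefficients at $\pm\mu'-y\mu$ are nonzero multiples of $c_\pm$. Thus $c_+=c_-=0$ and $Q_y=P_y$. ∎
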